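\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\DeclareMathOperator{\diam}{diam}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Consensus by coordinated stubbornness]{Mixed Hegselmann-Krause Dynamics: Consensus from Rooted Configurations by Coordinated Stubbornness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the mixed Hegselmann-Krause model, each of $n$ agents moves its opinion in $\mathbf{R}^d$ toward the average opinion of its neighbors and decides only how stubborn to be. We show that this freedom, centrally coordinated, is enough to enforce consensus. Suppose that at time zero every agent is joined to an agent $r$ by a directed path of social ties lying within their confidence thresholds. Then some strategy brings every opinion to that of $r$. The dimension is arbitrary, the thresholds may differ from tie to tie, and an adversary may switch the ties on and off as long as each one recurs. For a bounded ratio of thresholds and a fixed small accuracy, the worst-case number of updates is $n^{\Theta(n)}$. Under a nondegeneracy condition, random updates reach consensus almost surely if the steps that would leave no such agent $r$ are cancelled. For undirected ties with a common threshold, polynomially many updates suffice when the social graph is fixed or the recurring social graphs are known. In the plane, no memoryless local rule achieves consensus from all connected configurations.
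\end{abstract}

\maketitle

\section{Introduction}
In the Hegselmann-Krause (HK) model \cite{HK}, an agent replaces its opinion by the average of the opinions within a confidence threshold of its own. In the mixed model of Li \cite{mHK}, which Chazelle and Wang \cite{CW} call inertial, it covers only a chosen fraction of the way to that average. Li \cite{mHK2} added a social graph that varies over time, so that one update rule describes both group interaction and pair interaction.

The stated aim of \cite{mHK} is to find strategies that lead to stability or to consensus. The consensus result of \cite{mHK2} assumes that all opinions are already within one threshold of each other, in which case confidence no longer restricts anybody. Without this assumption, an agent drawn toward some of its neighbors may abandon others, and a connected population can split for good. We ask whether the agents can always avoid this and reach consensus by stubbornness alone. They can, even with one-way ties and unequal thresholds, so we set up the model in that generality.

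Let $[n]=\{1,\ldots,n\}$, $n\geq2$, be the set of agents, let $x_i(t)\in\mathbf{R}^d$ be the opinion of agent $i$ at time $t$, and let $\diam x=\max_{i,j}\norm{x_i-x_j}$ in the Euclidean norm.

\begin{definition}
The \emph{host graph} $\Gamma$ is a directed graph on $[n]$ without loops. An arc $(i,j)$ means that $i$ may listen to $j$, and it carries a threshold $\epsilon_{ij}>0$. After scaling, $\kappa\leq\epsilon_{ij}\leq1$ for some $0<\kappa\leq 1$. The \emph{confidence graph} $K=K(x)$ consists of the arcs of $\Gamma$ with $\norm{x_i-x_j}\leq\epsilon_{ij}$, and $K(t)=K(x(t))$. The \emph{social graph for update} $\tilde G(t)$ is a spanning subgraph of $\Gamma$. The \emph{profile} is $\tilde G(t)\cap K(t)$.
\end{definition}

Let $\mathscr N_i(t)$ consist of $i$ and its out-neighbors in the profile. With degrees of stubbornness $\alpha_i(t)\in[0,1]$, the update rule is
\begin{equation}\label{model}
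x_i(t+1)=\alpha_i(t)x_i(t)+\frac{1-\alpha_i(t)}{|\mathscr N_i(t)|}\sum_{j\in\mathscr N_i(t)}x_j(t).
\end{equation}
Agent $i$ is \emph{absolutely stubborn} if $\alpha_i(t)=1$. \emph{Consensus} means that all opinions converge to a common limit. We call the model \emph{symmetric} if $\Gamma$ and all $\tilde G(t)$ are undirected and $\kappa=1$. This is the setting of \cite{mHK2}. Rule \eqref{model} includes
\begin{itemize}
\item the synchronous and asynchronous HK models, where $\tilde G(t)$ is complete and either all agents or a single agent update with stubbornness $0$,
\item pair interaction, where $\tilde G(t)$ is a matching, and in particular the Deffuant model, and
\item the heterogeneous HK models, where $\epsilon_{ij}$ depends only on $i$ or only on $j$. Their synchronous versions need not converge \cite{ET,HOW}.
\end{itemize}

\begin{definition}
A directed graph on $[n]$ is \emph{rooted at $r$} if every vertex has a directed path to $r$, and \emph{rooted} if this holds for some $r$. For an undirected graph, both mean connected. Given $r$, a run of \eqref{model} is \emph{fair} if every arc of $\Gamma$ belongs to $\tilde G(t)$ for infinitely many $t$, or if the profile is rooted at $r$ for infinitely many $t$.
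\end{definition}

\begin{definition}
Fix $0<\lambda\leq\kappa$ and put $\rho=\lambda/n$. A degree of stubbornness $\alpha$ is \emph{admissible} if $\lambda\leq1-\alpha\leq\kappa$. A \emph{strategy} knows $\Gamma$, the thresholds, the past, and the current opinions and profile. At each time it designates at most one agent to update, and all other agents are absolutely stubborn.
\end{definition}

Classical consensus theorems assume that the interaction graphs remain suitably connected along the trajectory \cite{CMA,Mor}. Touri and Langbort \cite{TL} prove almost sure convergence for many random versions of the HK model, but the limit may have several clusters. Agreement can be promoted by adding strategic agents \cite{Kurz} or noise \cite{SCH}, or by replacing the average with another target, as in rendezvous algorithms \cite{Ando}.

The closest work is that of G.~Li, Motsch and Weber \cite{LMW}, in continuous time with a common threshold. Their rule of stopping an agent that is about to leave a neighbor behind gives consensus on the line, but can deadlock in the plane. They obtain consensus in every dimension by changing the direction of motion. In the mixed model the direction cannot be chosen, and in our main theorem an adversary influences it through the social graph.

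\section{Main results}
The first theorem says that a root is needed only at time zero. The social graphs, and the stubbornness of the designated agent, may be chosen by an adversary who knows the strategy and the whole past.

\begin{theorem}\label{main}
(i) Assume that $K(0)$ is rooted at $r$. There is a strategy, never designating $r$, with the following property. In every fair run in which the designated agents use admissible degrees of stubbornness, $K(t)$ is rooted at $r$ for all $t$ and
$$\lim_{t\to\infty}x_i(t)=x_r(0)\quad\hbox{for all } i\in[n].$$
For $0<\delta\leq1$, all opinions are within $\delta$ of $x_r(0)$ after at most $\rho^{-30n}+\rho^{-n}\log(1/\delta)$ updates.

(ii) For $n\geq8$ there is an instance with $d=1$, $\kappa=1$, $\tilde G(t)=\Gamma$ and $K(0)$ rooted in which, for any degrees of stubbornness, $\diam x(t)>1/2$ as long as $t+1<\frac12(n/4)^{\lfloor n/2\rfloor}$.
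\end{theorem}

For fixed $\lambda$ and fixed $\delta\leq1/2$, the worst-case number of updates is therefore $n^{\Theta(n)}$. The proof of (i) also lets the adversary replace the uniform averaging weights by any weights satisfying \eqref{move} below.

No weaker condition on the graph $K(0)$ suffices. A graph that is not rooted has two disjoint nonempty vertex sets that no arc leaves. Take it as $\Gamma$, with opinion $\kappa$ on one of these sets and $0$ elsewhere; then neither set ever moves. Some upper bound on $1-\alpha$ is needed as well. Place agents $1,2,3$ at $0,1,1$, with two arcs of thresholds $\epsilon_{21}=1$ and $\epsilon_{32}=\kappa<1/2$. If the first update of agent $2$ has $1-\alpha>2\kappa$, then agent $3$ is lost forever.

With a common threshold, $\alpha=0$ is admissible, and it is enough to choose who updates when.

\begin{corollary}\label{order}
Let all thresholds equal $1$ and let $(\tilde G(t))$ be any prescribed sequence. Assume that the arcs which occur infinitely often and have initial length at most $1$ form a graph rooted at $r$. Then some choice of $\alpha_i(t)\in\{0,1\}$ gives consensus at $x_r(0)$. In particular, in the asynchronous HK model in any dimension, every connected initial profile admits an order of updates that leads to consensus at the initial opinion of any prescribed agent.
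\end{corollary}

Next we consider the nondeterministic model. At each time a random pair $(\tilde G(t),\alpha(t))$ is proposed, whose law may depend on the past. We assume the following for some $p>0$.
\begin{itemize}
\item[(H)] Whenever $K(t)$ is rooted and has an arc leaving a set $S\subset[n]$, the following has conditional probability at least $p$ given the past: exactly one agent $i$ has $\alpha_i(t)<1$, this value is admissible, $i\in S$ and $\mathscr N_i(t)\not\subset S$.
\end{itemize}
Condition (H) holds with $p=1/n$ if $\tilde G(t)=\Gamma$ and one uniformly selected agent updates admissibly. In the symmetric model it still holds if an adversary picks $\tilde G(t)$ before the agent is drawn, keeping the profile connected whenever $K(t)$ is. It also holds for pair interaction on a uniformly selected edge whose ends draw their stubbornness independently from a fixed law charging both $\{1\}$ and the admissible interval.

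The \emph{veto rule} cancels a proposed step if $K(t+1)$ would not be rooted. That is, all agents are absolutely stubborn for that step.

\begin{theorem}\label{random}
Assume (H) and that $K(0)$ is rooted. Under the veto rule, consensus is achieved almost surely and $\E\diam x(t)\leq Ce^{-ct}$. Without the veto rule, consensus is achieved with probability at least $c$. The constants $c,C>0$ depend only on $n$, $\lambda$ and $p$.
\end{theorem}

These constants are poor for large $n$. In the symmetric model we obtain polynomial bounds, independent of $d$, in two situations.

\begin{theorem}\label{poly}
Consider the symmetric model with $\Gamma=([n],E)$ and $K(0)$ connected. For $0<\delta\leq1$, let $\tau_\delta=\inf\{t:\diam x(t)\leq\delta\}$.

(i) Assume that $\tilde G(t)=\Gamma$ and that at each time one agent, selected uniformly and independently of the past, proposes an admissible update. Under the veto rule,
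$$\E\tau_\delta\leq\lambda^{-1}\big(12n^3|E|^2+8n^2|E|\log(1/\delta)\big).$$

(ii) Assume that $\Gamma$ is the union of graphs $G_1,\ldots,G_q$, each equal to $\tilde G(t)$ for infinitely many $t$. A strategy that knows these graphs, and also chooses the stubbornness in $[0,1]$ of the designated agent, can keep $K(t)$ connected and reach diameter at most $\delta$ with $O(n^{25}\log(2/\delta))$ updates.
\end{theorem}

Without the veto, Berenbrink et al.\ \cite{Ber} bound the expected time until all edges of the profile have length at most $\delta$ by $O(n|E|^2\delta^{-2})$, but the population may have split by then. We do not know whether polynomially many updates suffice in the symmetric model against an arbitrary adaptive social graph.

All these rules use global information. For memoryless rules this cannot be avoided. In a \emph{rule of radius $s$} for $n$ agents, the conditional law of $\alpha_i(t)$ given the past is a fixed function of $i$ and of the labels and opinions of the agents within graph distance $s$ of $i$ in the current profile.

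\begin{theorem}\label{local}
Consider the symmetric model with complete social graphs, $d=2$ and $n=3k$, where $k\geq4$ is even. There is a connected configuration from which every step that changes an opinion destroys an edge of the profile. Moreover, for every rule of radius $k-2$ there is a connected initial configuration from which consensus fails with positive probability.
\end{theorem}

\section{The mixed model}
The usual energy argument needs fixed and symmetric ties, so we measure progress by the convex hull instead. An agent near an extreme point may be unable to move inward, because others depend on it for their path to the root. We first gather those others around it, by induction on the number of agents. Once they are close, every move that listens to somebody outside the cluster turns out to be harmless.

Note that $\rho\leq1/2$ and $n\rho\leq\kappa\leq1$. Put
$$\sigma=\rho^3/40\quad\hbox{and}\quad h=\sigma^2/(16n).$$

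\begin{definition}
Let $V\subset[n]$. A \emph{move in $V$} replaces the opinion of one agent $i\in V$ by
\begin{equation}\label{move}
x_i'=x_i+\sum_{j\in J}w_j(x_j-x_i),\qquad w_j\geq\rho,\qquad\sum_{j\in J}w_j\leq\kappa-\rho,
\end{equation}
where $J\subset V$ is a nonempty set of out-neighbors of $i$ in $K$. It is a move \emph{out of $S$} if $i\in S$ and $J\not\subset S$. In each round of the \emph{game on $V$}, the controller names a set $S\subset V$ from which an arc of $K$ leads to $V\setminus S$, and the adversary answers with a move in $V$ out of $S$. The set $V$ is \emph{anchored to} $B\subset V$ if every agent of $V$ has a directed path to $B$ in $K$ that stays in $V$.
\end{definition}

An admissible update of one agent with $|\mathscr N_i|\geq2$ is a move, since its weights are at least $\lambda/n$ and sum to at most $\kappa(1-1/n)$. A move has length at most $\kappa-\rho$ and does not enlarge the convex hull of the opinions of $V$. If $V$ is anchored to $B$, every nonempty subset of $V\setminus B$ may be named. In a \emph{sweep of $S$}, the controller names $S$, deletes the agent that moved, names the remaining set, and continues until the set is empty.

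The first lemma is a variance identity. The second is the standard contraction argument for rooted averaging; compare \cite{CMA}.

\begin{lemma}\label{forces}
Let $U\neq\emptyset$ and $P=\sum_{j\in U}w_j(x_j-x_i)$, where $w_j>0$ and $\sum_{j\in U}w_j\leq1$. If $x_i'=x_i+P+Q$ and $\norm Q\leq\norm P$, then $\norm{x_j-x_i'}\leq\norm{x_j-x_i}$ for some $j\in U$.
\end{lemma}

\begin{proof}
Expanding the squares,
\begin{align*}
\sum_{j\in U}w_j\big(\norm{x_j-x_i'}^2-\norm{x_j-x_i}^2\big)&\leq\norm{P+Q}^2-2\ip{P}{P+Q}\\
&=\norm Q^2-\norm P^2\leq0.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{sweep}
Let $g$ be convex and $M\geq0$. Assume that $g\leq c$ at the opinions of $V\setminus S$ and $g\leq c+M$ at those of $S$. After a sweep of $S$ in the game on $V$, we have $g\leq c+(1-\rho^{|S|})M$ at all opinions of $V$.
\end{lemma}

\begin{proof}
We claim that after $k$ moves, $g\leq c+(1-\rho^k)M$ outside the remaining set. This holds for $k=0$. The next mover puts weight at least $\rho$ on an opinion satisfying this bound, and the rest on opinions with $g\leq c+M$. By convexity, its new opinion has $g\leq c+(1-\rho^{k+1})M$.
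\end{proof}

Let $\sigma<D\leq n$ and let $u$ be a unit vector. Put $a=Du$ and call $f(y)=D-\ip uy$ the \emph{depth} of $y$. For $\norm y\leq D$,
\begin{equation}\label{depth}
0\leq f(y)\leq\norm{y-a}\quad\hbox{and}\quad\norm{y-a}^2\leq2Df(y)\leq2nf(y).
\end{equation}
In particular,
\begin{equation}\label{cap}
f(y)<2h\quad\hbox{implies}\quad\norm{y-a}\leq\sigma/2.
\end{equation}

\begin{lemma}\label{exit}
Assume that all opinions of $V$ have norm at most $D$ and that those of $S\subset V$ are within $\sigma$ of $a$. Let agent $i$ make a move in $V$ out of $S$.

(i) No arc of $K$ with both ends in $S$ is destroyed, and afterwards $i$ has an out-neighbor in $V\setminus S$.

(ii) If $V$ and $V\setminus S$ are anchored to $B$ before the move, then $V$ and $(V\setminus S)\cup\{i\}$ are anchored to $B$ after it.
\end{lemma}

\begin{proof}
(i) After the move, distances within $S$ are at most $\kappa-\rho+2\sigma\leq\kappa$. Write $x_i'=x_i+P+Q$, where $P$ collects the terms of \eqref{move} with $j\in U=J\setminus S$. Then $\norm Q\leq2\sigma$. If $\norm Q\leq\norm P$, an arc from $i$ to $U$ survives by Lemma~\ref{forces}.

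Otherwise $\norm{x_i'-a}\leq5\sigma$. Take any $j\in U$. The depth is affine and nonnegative at all opinions of $V$, so $\rho f(x_j)\leq f(x_i')\leq5\sigma$. By \eqref{depth},
$$\norm{x_j-a}^2\leq10n\sigma/\rho=n\rho^2/4\leq\kappa^2/4.$$
Hence $\norm{x_j-x_i'}\leq\kappa/2+5\sigma\leq\kappa$, and the arc $(i,j)$ survives.

(ii) The set $W=(V\setminus S)\cup\{i\}$ is anchored by (i). From any other agent of $V$, follow an old path to $B$ until it first enters $W$. Each arc used either has both ends in $S$, or has two ends that did not move. All these arcs survive.
\end{proof}

\begin{lemma}\label{gather}
Assume that $V$ is anchored to a nonempty set $B$ whose opinions are within $\sigma/2$ of a point $z$, and let $m=|V\setminus B|$. In the game on $V$, naming only subsets of $V\setminus B$, the controller can keep $V$ anchored to $B$ and bring all opinions of $V$ within $\sigma$ of $z$ in at most $\rho^{-30m}$ moves.
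\end{lemma}

\begin{proof}
We use induction on $m$, for all $V$, $B$ and $z$ at once. The case $m=0$ is trivial. Let $m\geq1$ and translate so that $z=0$. Since $V$ is anchored, its opinions have norm at most $n$.

\medskip\noindent\emph{Claim.} Suppose that all opinions of $V$ have norm at most $D$, where $\sigma<D\leq n$, and let $u$ be a unit vector. Keeping $V$ anchored to $B$, the controller can make all depths at least $h$ in at most $n^2(\rho^{-30(m-1)}+\rho^{-m-1})$ moves.

\medskip
Put $h_k=(2-k/m)h$. We grow a set $R\supset B$ whose members make no further moves during the claim. When $|R\setminus B|=k$, we require that $R$ be anchored to $B$ and have all depths at least $h_k$. We may start with $R=B$, because its depths are at least $D-\sigma/2\geq2h$. The claim is proved when $k=m$.

Let $k<m$ and $S=V\setminus R$. Call an agent of $S$ a \emph{candidate} if it has an out-neighbor in $R$ and depth at least $h_{k+1}$. As soon as there is a candidate, we interrupt the play and add it to $R$. The following two stages produce one.

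\medskip\noindent\emph{Stage 1: gathering $S$ near $a$.} Let $B'$ be the set of agents of $S$ with an out-neighbor in $R$. Since $V$ is anchored to $B$, the set $B'$ is nonempty and $S$ is anchored to $B'$. There is no candidate, so the opinions of $B'$ are within $\sigma/2$ of $a$ by \eqref{cap}. Also $|S\setminus B'|\leq m-1$. The controller follows the strategy for $(S,B',a)$ given by the induction hypothesis.

As long as no agent of $S\setminus B'$ has an out-neighbor in $R$, every answer is a move in $S$, and is thus legal in the smaller game. Such answers keep $S$ anchored to $B'$. Since $B'\cup R$ does not move, they keep $V$ anchored to $B$. If an agent of $S\setminus B'$ acquires an out-neighbor in $R$ without becoming a candidate, we restart the stage, and $B'$ is then strictly larger. There are at most $m$ runs. After at most $m\rho^{-30(m-1)}$ moves, either there is a candidate or all opinions of $S$ are within $\sigma$ of $a$.

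\medskip\noindent\emph{Stage 2: moving $S$ inward.} The controller performs sweeps of $S$. Until a candidate appears, $S$ stays within $\sigma$ of $a$. For a move with $J\subset S$, this follows from convexity. After a move with $J\not\subset S$, the mover has an out-neighbor in $R$ by Lemma~\ref{exit}(i), so it is a candidate or \eqref{cap} applies to it.

At the start of each sweep, the complement in $V$ of the named set is $R$, which is anchored to $B$. Applying Lemma~\ref{exit}(ii) to the successive named sets shows that their complements, and $V$ itself, remain anchored to $B$. This includes the move that creates a candidate.

Suppose that $L=\lceil m\rho^{-m}\rceil$ sweeps are completed. Apply Lemma~\ref{sweep} to each, with $g=-f$, $c=-h_k$ and initially $M=h_k$. All depths are then at least
$$h_k-(1-\rho^m)^Lh_k\geq h_k-2he^{-m}\geq h_{k+1}.$$
Since $V$ is anchored to $B$, some agent of $S$ has an out-neighbor in $R$, and it is a candidate. This stage takes at most $mL$ moves, and $L\leq n\rho^{-m}\leq\rho^{-m-1}$. Summing over the $m$ values of $k$ proves the claim.

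\medskip
We now play in phases. Let $y_i$, $i\in V$, be the opinions at the start of a phase, and suppose that $D=\max_i\norm{y_i}>\sigma$. Keeping this $D$, apply the claim successively with $u=y_i/\norm{y_i}$ for each $y_i\neq0$. A half-space containing all opinions of $V$ continues to contain them. Every opinion $y$ of $V$ at the end of the phase therefore satisfies $\ip{y_i}{y}\leq D(D-h)$ for all $i\in V$. Since $y$ is a convex combination of the $y_i$,
$$\norm y^2\leq D(D-h)\leq(D-h/2)^2.$$
After at most $2n/h$ phases, all norms are at most $\sigma$. Finally, $2n^4/h=51200\,n^5\rho^{-6}\leq\rho^{-27}$, so the total number of moves is at most
\[\rho^{-27}\big(\rho^{-30(m-1)}+\rho^{-m-1}\big)\leq2\rho^{-27}\rho^{-(30m-28)}\leq\rho^{-30m}.\qedhere\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
(i) In the game on $[n]$, apply Lemma~\ref{gather} with $B=\{r\}$ and $z=x_r(0)$. Afterwards the diameter is at most $2\sigma\leq\kappa$, so $K=\Gamma$ forever, and $\Gamma$ is rooted at $r$. Continue with sweeps of $[n]\setminus\{r\}$. By Lemma~\ref{sweep} with $g(y)=\norm{y-z}$, each sweep multiplies the largest distance to $z$ by at most $1-\rho^{n-1}$. This distance is at most $\delta$ after at most
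$$\rho^{-30(n-1)}+(n-1)\lceil\rho^{-(n-1)}\log(1/\delta)\rceil\leq\rho^{-30n}+\rho^{-n}\log(1/\delta)$$
moves.

To carry this out in \eqref{model}, suppose that the controller names $S$. All agents are absolutely stubborn until the profile has an arc $(i,j)$ leaving $S$. Then $i$ is designated, and its update is a move out of $S$. During the wait, $K$ is constant and rooted at $r\notin S$, so it has an arc leaving $S$. Under either form of fairness, the wait is therefore finite.

(ii) Let agent $1$ listen to nobody, and let each $i\geq2$ listen to all other agents $j\geq i-1$. Start with $x_1=1$ and all other opinions $0$. Then $K(t)=\Gamma$ is rooted at $1$ for all $t$. Put $\theta=4/n\leq1/2$ and $b=\lfloor n/2\rfloor$. The average of $\theta^{j-1}$ over $i-1\leq j\leq n$ is at most $2\theta^{i-2}/(n/2)=\theta^{i-1}$ if $2\leq i\leq b+1$, and at most $\theta^b$ if $i\geq b+2$. Induction on $t$ gives $x_i(t)\leq\theta^{i-1}+t\theta^b$ for any degrees of stubbornness. Thus $x_n(t)\leq(t+1)\theta^b$, whereas $x_1(t)=1$.
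\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{order}]
Keep all agents absolutely stubborn until the arcs that occur finitely often have occurred for the last time. Take the remaining arcs as the host graph, and apply Theorem~\ref{main} with $\lambda=\kappa=1$. When the social graph is fixed, the strategy never waits, so it prescribes an order of updates.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{random}]
Let $\tau=\inf\{t:\diam x(t)\leq\kappa\}$ and $T=\lceil\rho^{-30n}\rceil$. At a time when $K$ is rooted, choose a root $r$ and consider the strategy of Lemma~\ref{gather} for $([n],\{r\},x_r)$, with ties broken by labels. By (H), each proposed step is, with conditional probability at least $p$, a legal answer to the set named by this strategy. Legal answers keep $K$ rooted and are not vetoed. Hence $\Prob(\tau\leq T)\geq p^T$, with or without the veto rule. Under the veto rule, $K$ is always rooted, so the argument can be repeated and
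$$\Prob(\tau>kT)\leq(1-p^T)^k.$$

From time $\tau$ on, $K=\Gamma$ and nothing is vetoed. Let $r$ be a root of $\Gamma$. Lemma~\ref{sweep}, applied to $g(y)=\pm\ip{u}{y-x_r}$ for all unit vectors $u$, shows that a sweep of $[n]\setminus\{r\}$ multiplies the diameter by at most $1-\rho^{n-1}$. By (H), a block of $n-1$ steps is such a sweep with conditional probability at least $p^{n-1}$. The diameter never increases, so each block multiplies its conditional expectation by at most $1-(p\rho)^{n-1}$. The convex hulls are nested, and therefore consensus holds almost surely on $\{\tau<\infty\}$. Moreover,
$$\E\diam x(2t)\leq n\Prob(\tau>t)+\big(1-(p\rho)^{n-1}\big)^{\lfloor t/(n-1)\rfloor},$$
which gives the exponential bound under the veto rule.
\end{proof}

\section{The symmetric model}
Write $i\sim j$ if $\{i,j\}$ is an edge of $K$. Given multiplicities $\omega_{ij}=\omega_{ji}\geq1$ on $E$, put
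\begin{gather*}
Z=\sum_{\{i,j\}\in E}\omega_{ij}\big(\norm{x_i-x_j}^2\wedge1\big),\\
F_i=\sum_{j\sim i}\omega_{ij}(x_j-x_i),\qquad d_i=\sum_{j\sim i}\omega_{ij}.
\end{gather*}
The function $Z$ is the usual energy \cite{Ber,CW,mHK}. The second part of the next lemma is the projection argument of \cite{Ber}.

\begin{lemma}\label{energy}
(i) Displacing agent $i$ alone by $\Delta$ lowers $Z$ by at least $2\ip{F_i}{\Delta}-d_i\norm\Delta^2$.

(ii) If $v\in Y\subset[n]$ and $K$ has an edge of length $\ell$ inside $Y$, then
$$\sum_{i\in Y\setminus\{v\}}\Big\|\sum_{j\in Y,\,j\sim i}\omega_{ij}(x_j-x_i)\Big\|\geq\ell.$$
\end{lemma}

\begin{proof}
(i) The terms of $Z$ from edges outside $K$ cannot increase. For the edges of $K$, drop the truncation and expand the squares.

(ii) We may assume $\ell>0$. Let $u$ be a unit vector along the edge. Split $Y$ by a hyperplane orthogonal to $u$ that separates the two ends and contains no opinion. Add the inner sums over the part not containing $v$, and take the inner product with $u$. The edges within that part cancel. The crossing edges all contribute with the same sign, and one of them contributes at least $\ell$ in absolute value.
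\end{proof}

Assume that $K$ is connected and fix a vertex $r$. Let $C_v$ be the set of vertices all of whose paths to $r$ contain $v$. Thus $v\in C_v$ and $C_r=[n]$. These are the subtrees of the dominator tree of $K$, and we use their elementary properties. Any two are nested or disjoint, and $C_v\setminus\{v\}$ is partitioned into maximal sets $C_c$, whose indices $c$ are the \emph{children} of $v$. For $v\neq r$, both $C_v$ and its complement are connected, and every edge between them has $v$ as an end. Consequently, an update of $v\neq r$ keeps $K$ connected if it preserves all edges inside $C_v$ and one edge leaving $C_v$.

When $\tilde G(t)=\Gamma$, call an agent \emph{safe} if no update of that agent alone disconnects $K$. The next lemma shows that the veto cannot block all of the energy decrease.

\begin{lemma}\label{safe}
Let $\tilde G(t)=\Gamma$ and $\omega\equiv1$. If $K$ is connected and $\diam x>1$, then
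$$\sum_{i\ \mathrm{safe}}\norm{F_i}>1/n.$$
\end{lemma}

\begin{proof}
Some edge is longer than $1/n$. Choose $C_v$ minimal among the sets that contain such an edge. For $c\in C_v\setminus\{v\}$, write $F_c=P_c+Q_c$, where $P_c$ comes from the edges leaving $C_c$. Since the edges inside $C_c$ cancel, $P_c=\sum_{i\in C_c}F_i$. Hence $Q_c=-\sum_{c'}P_{c'}$, where $c'$ ranges over the children of $c$.

The edges inside $C_c$ have length at most $1/n$, and an update has length at most $1-1/n$. These edges therefore survive an update of $c$. By Lemma~\ref{forces}, $c$ is safe if $\norm{P_c}\geq\norm{Q_c}$. So $\norm{P_c}\leq\sum_{c'}\norm{P_{c'}}$ if $c$ is not safe, while $\norm{P_c}\leq\norm{F_c}+\sum_{c'}\norm{P_{c'}}$ if it is. Induction on $|C_c|$ gives
\begin{equation}\label{transmit}
\norm{P_c}\leq\sum_{i\in C_c,\ i\ \mathrm{safe}}\norm{F_i}.
\end{equation}

Let $Y$ consist of $v$ and its children. The long edge lies inside no $C_c$ with $c$ a child of $v$, so both its ends are in $Y$. For such a child $c$, the edges leaving $C_c$ are exactly the edges from $c$ to $Y$. Lemma~\ref{energy}(ii) gives $\sum_{c\in Y\setminus\{v\}}\norm{P_c}>1/n$, and \eqref{transmit} completes the proof.
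\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{poly}]
(i) Take $\omega\equiv1$. An admissible update of $i$ has $\Delta=\beta F_i/(d_i+1)$ with $\lambda\leq\beta\leq1$. By Lemma~\ref{energy}(i), it lowers $Z$ by at least $\lambda\norm{F_i}^2/(d_i+1)$. Safe agents are not vetoed, and $\sum_i(d_i+1)\leq4|E|$. By the Cauchy-Schwarz inequality, the conditional expected decrease of $Z$ in one step is at least
\begin{equation}\label{drop}
\frac{\lambda}{4n|E|}\Big(\sum_{i\ \mathrm{safe}}\norm{F_i}\Big)^2.
\end{equation}
Since $0\leq Z\leq|E|$, summing over $t<\tau_1$ and using Lemma~\ref{safe} gives $\E\tau_1\leq4n^3|E|^2/\lambda$.

From time $\tau_1$ on, $K=\Gamma$ and every agent is safe. We have
$$(\diam x)^2\leq nZ\quad\hbox{and}\quad Z=-\sum_i\ip{x_i-x_1}{F_i}\leq\diam x\sum_i\norm{F_i}.$$
Thus \eqref{drop} is at least $\gamma Z$, where $\gamma=\lambda/(4n^2|E|)$. By Markov's inequality,
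$$\Prob(\tau_\delta>\tau_1+s)\leq\min\{1,\,n|E|\delta^{-2}e^{-\gamma s}\}.$$
Summing over $s\geq0$ gives $\E\tau_\delta\leq\gamma^{-1}\big(n|E|+2+\log(n|E|/\delta^2)\big)$, which implies the stated bound.

(ii) Discarding redundant graphs, assume $q\leq n^2$. Let $\omega_{ij}$ be the number of graphs $G_k$ containing $\{i,j\}$. Then $Z\leq qn^2$, $d_i\leq qn$ and $F_i=\sum_kF_i^k$, where $F_i^k$ is the sum of $x_j-x_i$ over the neighbors of $i$ in $G_k\cap K$. Put $\eta=1/(4n^2q)$.

While $\diam x>1$, choose $C_v$ minimal among the sets containing an edge longer than $\eta$, and let $\ell$ be the length of its longest edge. The agents of $C_v\setminus\{v\}$ have all their neighbors in $C_v$. By Lemma~\ref{energy}(ii), one of them, say $i$, has $\norm{F_i}\geq\ell/n$. Choose $k$ with $\ip{F_i^k}{F_i}\geq\norm{F_i}^2/q$. Then
$$\ell/(nq)\leq\norm{F_i^k}\leq n\ell.$$
Wait until $\tilde G(t)=G_k$, and choose the stubbornness of $i$ so that $\Delta=F_i^k/(q^2n^5)$. By Lemma~\ref{energy}(i), $Z$ falls by at least $\ell^2/(q^3n^7)$.

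This update keeps $K$ connected. Indeed, $\norm\Delta\leq1/2$, so no edge is lost if $\ell\leq1/2$. Suppose that $\ell>1/2$. The edges inside $C_i$ have length at most $\eta$, so they survive, and their contribution to $F_i^k$ has norm at most $n\eta\leq\norm{F_i^k}/2$. An edge leaving $C_i$ then survives by Lemma~\ref{forces}.

Since $\ell>\eta$, the diameter is at most $1$ after at most $16q^6n^{13}\leq16n^{25}$ updates. From then on $K=\Gamma$, and we continue in the same way with $v=r$. Now $Z\leq qn^2\ell^2$, so each update multiplies $Z$ by at most $1-n^{-17}$. The inequality $(\diam x)^2\leq nZ$ completes the proof.
\end{proof}

The last proof uses a jammed polygon, in the spirit of the planar deadlock in \cite{LMW}.

\begin{proof}[\bf Proof of Theorem~\ref{local}]
Place agents at the vertices $v_0,\ldots,v_{2k-1}$ of a regular $2k$-gon with unit sides, and at the midpoints of the sides $v_jv_{j+1}$ with $j$ odd, indices being taken modulo $2k$. Call the other sides \emph{bare}. The exterior angle is $\theta=\pi/k\leq\pi/4$. Nonadjacent vertices are at distance at least $2\cos(\theta/2)$. Two occupied midpoints are at distance at least $1+\cos\theta$. A midpoint is at distance at least $(5/4+\cos\theta)^{1/2}$ from each vertex not on its side. All three numbers exceed $1$. The profile thus consists of the sides and of the edges joining each occupied midpoint to the ends of its side.

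The midpoint agents are at the average of their neighborhoods. At a vertex, let $e$ be the unit vector along its bare side and $e'$ the unit vector along its other side. The displacement of its agent is a nonnegative multiple of $e+\frac32e'$, and
$$\ip{e+\tfrac32e'}{e}=1-\tfrac32\cos\theta<0.$$
Hence a bare side becomes longer than $1$ as soon as at least one of its ends moves. This proves the first assertion.

Fix a rule of radius $k-2$. If in this configuration all vertex agents choose $\alpha=1$ almost surely, then nothing ever moves. Otherwise, renaming the vertices by a symmetry of the configuration, we may assume that the agent at $v_0$ chooses $\alpha<1$ with positive probability. Take coordinates with $v_0=(0,0)$ and $v_1=(1,0)$. The opposite side $v_kv_{k+1}$ is bare because $k$ is even.

Form a new initial configuration by relocating the agent at $v_{k+1}$ to the midpoint of $v_{k+1}v_{k+2}$. The profile is still connected. The relocated agent is at graph distance $k-1$ from $v_0$ in both configurations, so the agent at $v_0$ still moves with positive probability.

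The agents now form a left group with first coordinates at most $0$, with equality only at $v_0$, and a right group with first coordinates at least $1$. The only edge between the groups is $v_0v_1$. Suppose that the agent at $v_0$ moves. Its first coordinate becomes negative. The other left agents keep negative first coordinates, since each averages within its group and gives itself positive weight. The right agents keep first coordinates at least $1$, by the computation above for $v_1$ and by convexity for the others. The convex hulls of the two groups are then more than $1$ apart, so the groups never interact again.
\end{proof}

\end{document}
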